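# RESEL: The Minimax Value of Per-Record Smoothness in Differentially Private Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Private optimization by gradient differences assumes that every individual loss is smooth, whereas private gradient descent needs only a smooth risk. We ask whether this distinction changes the minimax rate. We assign separate curvature profiles to the risk and to the losses. For every such pair of profiles we determine, up to logarithms, the minimax excess risk and the minimax global slope (a strengthening of the gradient norm) over all $(\varepsilon,\delta)$-differentially private algorithms. The two smoothness assumptions turn out to be polynomially separated.

The upper bounds come from a new framework, *RESEL (REmainder SELection)*, which applies the exponential mechanism to integrated gradient differences. If the curvature of the losses decays as $j^{-a}$ for some $a>0$, the minimax squared gradient norm with $N$ records is
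$$\widetilde\Theta\big((N\varepsilon)^{-2a/(a+1)}\big),$$
the same as for convex losses. This rate is independent of the dimension. Its exponent exceeds the exponent $4/3$ of DIFF2 when $a>2$ and tends to $2$. RESEL takes exponential time. For $a\le2$ we also attain the optimal gradient norm in polynomial time.

## 1 Introduction

A trained model can expose the records used to train it. Differential privacy (DP) limits this exposure at some cost in accuracy, and a basic task of DP optimization is to identify the properties of the loss that determine this cost.

Consider $N$ records in dimension $d$, and put $M=N\varepsilon$. For nonconvex objectives, DP gradient descent (DP-GD) finds a point with squared gradient norm $\widetilde O(\sqrt d/M)$ (Wang et al., 2017). Murata and Suzuki (2023) improved this to $\widetilde O(d^{2/3}/M^{4/3})$ with DIFF2, which privatizes differences of successive gradients. For convex losses the optimal value is $\widetilde\Theta(d/M^2)$ (Arora et al., 2023).

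The improvement uses a stronger hypothesis. DP-GD requires smoothness of the average loss, while DIFF2 requires it of each record's loss, a point that Murata and Suzuki describe as crucial to their framework. This suggests the following question.

> Does per-record smoothness make the private optimization problem itself easier, and what is the most that an algorithm can gain from it?

### Main contributions

Let $\mu_j$ and $\lambda_j$ bound the curvature in coordinate $j$ of the risk and of each loss, respectively. The choice $\lambda\equiv\infty$ gives smoothness of the risk alone, and $\lambda=\mu\equiv L$ gives the setting of DIFF2.

**Algorithmic Features.** RESEL splits each loss into a linear part and a Taylor remainder, which is an integral of gradient differences. It releases the linear part with Gaussian noise. It then fixes one block of coordinates by the exponential mechanism, paying only for the sensitivity of the remainder. Expanding again after each block lowers this sensitivity as the blocks grow.

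**Theoretical Features.**

1. We find the minimax excess risk and global slope for every $\mu\le\lambda$ (Theorems 4.3–4.5). The curvature of the risk determines the number $k$ of coordinates that matter. The curvature of the losses determines where their cost lies between $\sqrt k$ and $k$.
2. Under every power law, the optimal gradient norm for nonconvex losses equals the convex one (Corollary 6.1 and Table 1).
3. Under every power law, smoothness of the risk alone gives polynomially worse excess risk and global slope (Corollary 6.2).

The lower bounds apply to all DP algorithms. For the plain gradient norm, we do not determine the optimal rate when $\lambda\equiv\infty$ or when the profile is flat.

| Algorithm | Squared gradient norm | Polynomial time |
|---|---|---|
| DP-GD under a trace bound, $a>1$ (Zhang et al., 2024) | $M^{-1}$ | yes |
| DIFF2-GD on leading coordinates | $M^{-4a/(3a+2)}$ | yes |
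| Exponential mechanism on leading coordinates | $M^{-2a/(a+2)}$ | no |
| Algorithm 3, $0<a\le2$ (**this paper**) | $M^{-2a/(a+1)}$ | yes |
| RESEL, $a\ge1$ (**this paper**) | $M^{-2a/(a+1)}$ | no |
| Lower bound, even for convex losses | $M^{-2a/(a+1)}$ | |

*Table 1. Rates for $\lambda_j=\mu_j=j^{-a}$ in unrestricted dimension, omitting logarithms. Rows two and three balance the $k$-dimensional bounds $k^{2/3}/M^{4/3}$ and $k^2/M^2$ against the truncation error $k^{-a}$.*

### Related work

**Nonconvex Optimization.** The rate of DIFF2 was also obtained by Arora et al. (2023), Tran and Cutkosky (2022) and Wang et al. (2019). The closest work to ours is Lowy et al. (2024), who start such a method from the output of the exponential mechanism. When a minimizer lies in a known bounded set, this gives $\widetilde O(d^{4/3}/M^2)$ in exponential time. They reach the convex rate under quasar-convexity or a Kurdyka–Łojasiewicz condition. We share their idea of obtaining stationarity from global minimization, but our assumptions allow spurious local minima.

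**Global Minimization.** The exponential mechanism (McSherry and Talwar, 2007) has excess risk $\widetilde O(d/M)$ (Bassily et al., 2014). This is optimal for Lipschitz nonconvex losses (Ganesh et al., 2022; see also Ganesh et al., 2023). Lowy et al. suggest that the lower bound should extend to smooth losses, and Theorem 4.5 shows when it does. Outside privacy, Asadi and Abbe (2020) study Gibbs sampling of successive blocks at different temperatures.

**Dimension-Free Rates.** Such rates are known for generalized linear models (Song et al., 2021) and under trace bounds on the curvature (Ma et al., 2022; Zhang et al., 2024). Their nonconvex guarantees are of order $1/M$.

## 2 Problem Setting and Assumptions

**Notation.** $\|\cdot\|$ is the Euclidean norm and $[m]=\{1,\dots,m\}$. The span of the first $k$ coordinates is $V_k$, and $\Pi_k$ is the projection onto it. The map $\mathrm{clip}_C$ projects a vector or scalar onto the centered ball of radius $C$. The *remainder* of a $C^1$ function $h$ is
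$$\mathrm{Rem}_h(y,x):=h(y)-h(x)-\langle\nabla h(x),y-x\rangle=\int_0^1\langle\nabla h(x+s(y-x))-\nabla h(x),y-x\rangle\,ds .$$
We call $h$ *$\lambda$-smooth* if $|\mathrm{Rem}_h(y,x)|\le\frac12\sum_j\lambda_j(y_j-x_j)^2$ for all $x,y$, where $\infty\cdot0=0$.

### 2.1 Problem Setting

Client $p\in[P]$ holds a dataset $Z_p$ of $n_p$ records. Define
$$\mathrm{Avg}_z\,h(z):=\frac1P\sum_{p=1}^P\frac1{n_p}\sum_{z\in Z_p}h(z),\qquad f(x):=\mathrm{Avg}_z\,\ell_z(x),\quad x\in\mathbb R^d .$$
Put $N=P\min_pn_p$, so that every record has weight at most $1/N$. Throughout, $\varepsilon\le1$, $\delta\le1/e$ and $M=N\varepsilon\ge1$.

**Threat Model.** As in Murata and Suzuki (2023), the server is trusted. Everything it broadcasts must be $(\varepsilon,\delta)$-DP with respect to the replacement of one record.

**Theoretical Performance Measures.** We use the excess risk $f(x)-f_*$, the squared gradient norm, and the square of the *global slope* (Ambrosio et al., 2005),
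$$\mathrm{sl}(x):=\sup_{u\ne x}\frac{(f(x)-f(u))_+}{\|u-x\|}.$$
We always have $\mathrm{sl}(x)\ge\|\nabla f(x)\|$, with equality for convex $f$.

### 2.2 Theoretical Assumptions

**Assumption 2.1 (Smoothness).** The risk $f$ is $\mu$-smooth, and every loss $\ell_z$ is $C^1$ and $\lambda$-smooth. The sequences $\mu,\lambda$ are public and nonincreasing, with $0\le\mu_j\le\lambda_j\le\infty$ and $0<\mu_1<\infty$. We set $\mu_{d+1}=\lambda_{d+1}=0$.

After a rotation, this covers the condition $-H\preceq\nabla^2\ell_z\preceq H$ for any public matrix $H$.

**Assumption 2.2 (Gradient boundedness).** $\|\nabla\ell_z(x)\|\le G$ for all $x$ and $z$.

**Assumption 2.3 (Global optimum).** The risk attains its minimum $f_*$ at a point $x_*$, and either **(a)** $\|x_*\|\le D$ or **(b)** $f(0)-f_*\le\Delta$.

The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(2M)$, $\log(1/\delta)$ and $\log(2+\mu_1\Delta/G^2)$. They hide no dependence on $d$.

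## 3 Proposed Framework: RESEL

**High-level Idea.** Work on a $k$-dimensional ball of radius $r$, and ignore logarithms. The exponential mechanism handles any landscape, with error $Grk/M$. The Gaussian mechanism has the smaller error $Gr\sqrt k/M$, but it describes only the linear part of the objective. We use the first mechanism on remainders and the second on linear parts.

A single expansion is insufficient, because the remainder is dominated by the most curved coordinate. However, once the coordinates before $j$ have been fixed and published, we can expand around a point that agrees with them. Every remainder is then $O(r\min\{G,\lambda_jr\})$. Selecting the next $j$ coordinates therefore costs $jr\min\{G,\lambda_jr\}/M$, which no longer involves $\lambda_1$.

**New Framework.** Let $B=\lfloor\log_2k\rfloor+1$, $j_b=2^{b-1}$ and $I_b=\{j_b,\dots,2j_b-1\}\cap[k]$. The inputs of Algorithm 1 are a center $c$, a radius $r$, a public function $\psi$, a dimension $k$, a grid resolution $m$ and a privacy parameter $\kappa$.

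> **Algorithm 1: Select-Routine$(c,r,\psi,k,m,\kappa)$**
>
> 1. Set $a_1=c$ and $K_1=\{c+(r/m)v: v\in\mathbb Z^d\cap V_k,\ \|v\|\le m\}$.
> 2. For $b=1,\dots,B$:
>    - Release $v_b=\mathrm{Avg}_z\,\mathrm{clip}_G(\Pi_k\nabla\ell_z(a_b))+\xi_b$, where $\xi_b\sim\mathcal N\big(0,(\tfrac{2G}{N\kappa})^2\Pi_k\big)$.
>    - Set $C_b=\min\{2Gr,\lambda_{j_b}r^2/2\}$. For $y\in K_b$, let
>    $$F_b(y)=\langle v_b,y-a_b\rangle+\mathrm{Avg}_z\,\mathrm{clip}_{C_b}(\mathrm{Rem}_{\ell_z}(y,a_b))+\psi(y).$$
>    - For $w\in\{y_{I_b}:y\in K_b\}$, let $S_b(w)=\min\{F_b(y):y\in K_b,\ y_{I_b}=w\}$.
>    - Release $w_b$, drawn with probability proportional to $\exp(-N\kappa S_b(w)/(4C_b))$.
>    - Set $K_{b+1}=\{y\in K_b:y_{I_b}=w_b\}$. Obtain $a_{b+1}$ from $a_b$ by replacing block $I_b$ with $w_b$.
> 3. Return $a_{B+1}$, the only element of $K_{B+1}$.

The routine uses $B$ rounds of aggregation. Its running time and message length are exponential in $k$.

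**Concrete Algorithm.** One call suffices for the excess risk. For stationarity, we call the routine on shrinking balls and add a distance penalty each time. This is a finite version of the construction behind the variational principle of Ekeland (1974). It plays the role that recursive regularization plays for convex losses (Allen-Zhu, 2018; Arora et al., 2023).

> **Algorithm 2: RESEL$(\Delta,\beta,T,k,m,\kappa)$**
>
> 1. Set $x_0=0$ and $\psi_0=0$.
> 2. For $t=1,\dots,T$:
>    - Set $r_t=2^{-t}\Delta/\beta$ and $\psi_t(x)=\psi_{t-1}(x)+2\beta\|x-x_{t-1}\|$.
>    - Set $x_t=\text{Select-Routine}(x_{t-1},r_t,\psi_t,k,m,\kappa)$.
> 3. Return $x_T$.

## 4 Differential Privacy Analysis and Utility Analysis

The proofs for this section are in Appendices B–D.

### 4.1 DP Guarantee Analysis of RESEL

**Proposition 4.1 (Privacy).** Any $T$ adaptive calls to Select-Routine with a common $k$ and with
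$$\kappa=\frac{\varepsilon}{3\sqrt{TB\log(1/\delta)}}$$
are together $(\varepsilon,\delta)$-DP. This holds even if Assumptions 2.1–2.3 fail.

### 4.2 Utility Analysis of RESEL

The error of one call is governed by
$$W_k(r):=G\sqrt k+\max_{j\le k}\,j\min\{G,\lambda_jr\}.$$

**Proposition 4.2 (One Call).** Suppose that Assumptions 2.1 and 2.2 hold, that $\mu_k>0$, and that $\Phi=f+\psi$ is $G'$-Lipschitz. Let $q\in(0,1)$ and $\Lambda=\log((2m+1)/q)$. With probability at least $1-2Bq$, the output $x$ of Select-Routine satisfies
$$\Phi(x)\le\min_{u\in c+V_k,\ \|u-c\|\le r}\Phi(u)+\frac{10B\Lambda\,rW_k(r)}{N\kappa}+\frac{G'r\sqrt k}m .$$

The minimax rates are given by the following two quantities:
$$\mathcal E:=\max_{j\le d}\ \min\Big\{\mu_jD^2,\ GD,\ \frac{GD\sqrt j+jD\min\{G,\lambda_jD\}}M\Big\},$$
$$\mathcal A:=\max_{j\le d}\ \min\Big\{\sqrt{\mu_j\Delta},\ G,\ \frac{G\sqrt j}M+\min\Big\{\frac{Gj}M,\sqrt{\frac{j\lambda_j\Delta}M}\Big\}\Big\}.$$

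**Theorem 4.3 (Excess Risk Bound).** Under Assumptions 2.1, 2.2 and 2.3(a), there is an $(\varepsilon,\delta)$-DP algorithm, making at most one call to Select-Routine, with $f(x^{\rm out})-f_*=\widetilde O(\mathcal E)$. The bound holds in expectation and with probability at least $1-M^{-2}$.

**Theorem 4.4 (Stationarity Bound).** Under Assumptions 2.1, 2.2 and 2.3(b), RESEL with the parameters of Appendix C is $(\varepsilon,\delta)$-DP and satisfies
$$\mathbb E\|\nabla f(x^{\rm out})\|^2\le\mathbb E\,\mathrm{sl}(x^{\rm out})^2=\widetilde O(\mathcal A^2).$$

### 4.3 Optimality of RESEL

**Theorem 4.5 (Lower Bounds).** Let the clients have equal sizes and let $\delta\le1/(200N)$. There is a universal $c>0$ such that every $(\varepsilon,\delta)$-DP algorithm has, for each of the following statements, an instance satisfying Assumptions 2.1 and 2.2 on which the statement holds.

1. Assumption 2.3(a) holds and $\mathbb Ef(x^{\rm out})-f_*\ge c\,\mathcal E$.
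2. Assumption 2.3(b) holds and $\mathbb E\,\mathrm{sl}(x^{\rm out})^2\ge c\,\mathcal A^2$.
3. Assumption 2.3(b) holds, the losses are convex, and
$$\mathbb E\|\nabla f(x^{\rm out})\|^2\ge c\max_{j\le d}\min\{\mu_j\Delta,\ G^2,\ G^2j/M^2\}.$$

**Remark 4.6 (Ordinary smoothness).** Let $\mu\equiv L$, $d\le M$ and $LD\ge Gd/M$. If only the risk is smooth, the minimax excess risk is $\widetilde\Theta(GDd/M)$. If each loss is $L$-smooth, it is
$$\widetilde\Theta\Big(\frac{GD\sqrt d+d\min\{GD,LD^2\}}M\Big).$$
Thus the Lipschitz lower bound persists for smooth losses when $LD\gtrsim G$. Below that threshold, per-record smoothness saves a factor of up to $\sqrt d$.

## 5 More Efficient Sub-Routine

If only the gradient norm is required and the curvature decays slowly, selection can be avoided. DIFF2 restarts all coordinates of its gradient estimator together. We instead refresh coordinate $j$ at a rate proportional to $\sqrt{\lambda_j}$, using the gradual form of restarting of Cutkosky and Orabona (2019).

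Assume $L:=\lambda_1<\infty$, and fix $k$ with $\lambda_k>0$. Define
$$\sigma^2=\frac{54\log(1/\delta)}{M^2},\qquad s=\sum_{j\le k}\sqrt{\lambda_j/L},\qquad U=\lambda_{k+1}\Delta+k\sigma^2G^2+(L\Delta Gs\sigma^2)^{2/3}.$$
All vectors below lie in $V_k$. Write $H=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$ and $g_z=\Pi_k\nabla\ell_z$.

> **Algorithm 3: DIFF2 with coordinate-wise restarts**
>
> 1. If $U\ge\min\{G^2,L\Delta\}$, return $0$. Otherwise set $R=\lfloor L\Delta/U\rfloor$, $\gamma=R\sigma^2s/2$ and $\Gamma=\gamma(H/L)^{1/2}$.
> 2. Set $x_0=0$, $v_1=\mathrm{Avg}_z\,\mathrm{clip}_G(g_z(0))+\mathcal N(0,\sigma^2G^2I)$ and $x_1=-v_1/(2L)$.
> 3. For $t=2,\dots,R$, with $C_t=\sqrt L\|x_{t-1}-x_{t-2}\|$:
>    - $\tilde g_t=\mathrm{Avg}_z\,\mathrm{clip}_G(g_z(x_{t-1}))+\mathcal N(0,R\sigma^2G^2I)$.
>    - $\tilde d_t=\mathrm{Avg}_z\,\mathrm{clip}_{C_t}\big(H^{-1/2}(g_z(x_{t-1})-g_z(x_{t-2}))\big)+\mathcal N(0,R\sigma^2C_t^2I)$.
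>    - $v_t=(I-\Gamma)(v_{t-1}+H^{1/2}\tilde d_t)+\Gamma\tilde g_t$ and $x_t=x_{t-1}-v_t/(2L)$.
> 4. Return a uniformly random one of $x_0,\dots,x_{R-1}$.

**Theorem 5.1 (Utility Bound).** Algorithm 3 is $(\varepsilon,\delta)$-DP. Under Assumptions 2.1, 2.2 and 2.3(b), it satisfies $\mathbb E\|\nabla f(x^{\rm out})\|^2\le14U$.

The last term of $U$ is the utility of DIFF2-GD with $d$ replaced by $s$. The proof is in Appendix E.

## 6 Rates under Power-Law Curvature

Let $\mu_j=Lj^{-a}$ with $a>0$. The lower bounds in this section use the conditions of Theorem 4.5 and $d\ge M^2$. The upper bounds hold for every $d$. The proofs are in Appendix F.

**Corollary 6.1 (Convex Rate for Nonconvex Losses).** Let $\lambda=\mu$ and $G^2/M^2\le L\Delta\le G^2$. Under Assumption 2.3(b), the minimax value of $\mathbb E\|\nabla f(x^{\rm out})\|^2$ is
$$\widetilde\Theta\Big((L\Delta)^{\frac1{a+1}}\Big(\frac GM\Big)^{\frac{2a}{a+1}}\Big),$$
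whether or not the losses are required to be convex. RESEL attains it for $a\ge1$. Algorithm 3 attains it in polynomial time for $a\le2$.

The exponents $1$ of DP-GD and $4/3$ of DIFF2 are the values of this minimax exponent at $a=1$ and $a=2$.

To see why convexity is unnecessary, take $G=L=\Delta=1$, $a>1$ and target gradient norm $\alpha$. About $\alpha^{-2/a}$ coordinates matter, and Gaussian noise costs the square root of this number. Over the relevant radius $1/\alpha$, a record's remainder can reach full size in only about $\alpha^{-1/a}$ coordinates, and selection costs this number. The two costs coincide.

**Corollary 6.2 (Smooth Losses versus a Smooth Risk).** Let $G=L=1$. Up to logarithms, the minimax rates are as follows.

| Measure | Smooth losses ($\lambda=\mu$) | Smooth risk only ($\lambda\equiv\infty$) |
|---|---|---|
| Excess risk, $D=1$, $a>0$ | $M^{-\min\{a,\,2a/(2a+1)\}}$ | $M^{-a/(a+1)}$ |
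| Squared global slope, $\Delta=1$, $a>0$ | $M^{-\min\{a,\,2a/(a+1)\}}$ | $M^{-2a/(a+2)}$ |

In particular, for smooth losses and $a\ge1/2$, even global minimization has the convex rate. The same holds for the gradient norm when a minimizer lies in a known ball, which is the setting of Lowy et al. (2024).

**Corollary 6.3 (Bounded Minimizer).** Let $\lambda=\mu$, $a\ge1/2$ and $G=L=D=1$. Under Assumption 2.3(a), the minimax value of $\mathbb E\|\nabla f(x^{\rm out})\|^2$ is $\widetilde\Theta(M^{-4a/(2a+1)})$.

## 7 Conclusion and Future Work

Per-record smoothness lowers the minimax error of private nonconvex optimization, and we have quantified the gain for excess risk and global slope. Under power-law curvature, it removes the statistical cost of nonconvexity for the gradient norm, up to logarithms.

Three questions remain. First, can a polynomial-time algorithm exceed the exponent $4/3$ when $a>2$? Second, can the same rates be attained without knowing the directions of high curvature? Third, does the separation in Corollary 6.2 hold for the plain gradient norm? Our nonconvex instances have easily found stationary points, so they do not decide this.

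## A Review of Concentrated Differential Privacy

A mechanism is $\rho$-zCDP if, for every $p>1$, the order-$p$ Rényi divergence between its outputs on adjacent datasets is at most $p\rho$.

**Lemma A.1 (Bun and Steinke, 2016).**

1. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of Euclidean sensitivity $C$ is $C^2/(2\sigma^2)$-zCDP.
2. A $(\kappa,0)$-DP mechanism is $\kappa^2/2$-zCDP.
3. The parameters add under adaptive composition.
4. A $\rho$-zCDP mechanism is $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

In particular, $\rho=\varepsilon^2/(9\log(1/\delta))$ suffices for $(\varepsilon,\delta)$-DP.

**Lemma A.2 (McSherry and Talwar, 2007).** Let $S$ be a score of sensitivity $C$ on a set of size $Q$. Sampling with probability proportional to $\exp(-\kappa S/(2C))$ is $(\kappa,0)$-DP. With probability at least $1-q$, the sample has score at most $\min S+(2C/\kappa)\log(Q/q)$.

## B Differential Privacy Analysis of RESEL

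**Proof of Proposition 4.1.** Condition on all earlier releases. Then $a_b$, $K_b$, $C_b$ and $\psi$ are fixed. The average defining $v_b$ has sensitivity $2G/N$, so $v_b$ is $\kappa^2/2$-zCDP.

Now condition also on $v_b$. Replacing a record changes each $F_b(y)$ by at most $2C_b/N$, and hence changes each $S_b(w)$ by at most the same amount. By Lemma A.2, $w_b$ is $(\kappa,0)$-DP. The total zCDP parameter is therefore $TB\kappa^2=\varepsilon^2/(9\log(1/\delta))$. ∎

## C Utility Analysis of RESEL

**Lemma C.1 (Discarded Coordinates).** For all $x$ and $0\le k\le d$,
$$\|(I-\Pi_k)\nabla f(x)\|^2\le2\mu_{k+1}(f(x)-f_*).$$

*Proof.* Let $w=(I-\Pi_k)\nabla f(x)$. For every $\eta>0$,
$$f_*\le f(x-\eta w)\le f(x)-\eta\|w\|^2+\tfrac12\eta^2\mu_{k+1}\|w\|^2 .$$
Optimize over $\eta$. ∎

### Proof of Proposition 4.2

For $y\in K_b$, the vector $y-a_b$ is obtained from $y-c$ by zeroing the coordinates before $j_b$. Its norm is at most $r$. Assumptions 2.1 and 2.2 then give $|\mathrm{Rem}_{\ell_z}(y,a_b)|\le C_b$. No clipping is active, so
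$$F_b(y)=\Phi(y)-f(a_b)+\langle\xi_b,y-a_b\rangle\qquad(y\in K_b).\tag{1}$$

By Gaussian concentration and $\Lambda\ge1$, with probability at least $1-q$,
$$2r\|\xi_b\|\le\frac{4Gr}{N\kappa}\big(\sqrt k+\sqrt{2\Lambda}\big)\le\frac{10\Lambda rG\sqrt k}{N\kappa}.$$
There are at most $(2m+1)^{j_b}$ candidates for $w_b$, and $C_b\le2r\min\{G,\lambda_{j_b}r\}$. By Lemma A.2, with probability at least $1-q$,
$$\min_{K_{b+1}}F_b-\min_{K_b}F_b\le\frac{8\Lambda r\,j_b\min\{G,\lambda_{j_b}r\}}{N\kappa}.$$
On these two events, (1) yields
$$\min_{K_{b+1}}\Phi-\min_{K_b}\Phi\le\frac{10\Lambda rW_k(r)}{N\kappa}.$$
Sum over $b$. Finally, rounding each coordinate toward $c$ maps any point of the ball to a point of $K_1$ within distance $r\sqrt k/m$. This accounts for the last term. ∎

### Proof of Theorem 4.3

Let $k=\#\{j:\mu_jD^2>\mathcal E\}$. Since $\nabla f(x_*)=0$,
$$f(\Pi_kx_*)-f_*\le\mu_{k+1}D^2/2\le\mathcal E/2.\tag{2}$$
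If $k=0$ or $\mathcal E=GD$, the output $0$ suffices.

Otherwise, for each $j\le k$, the first two entries of the minimum defining $\mathcal E$ exceed $\mathcal E$. The third entry is therefore at most $\mathcal E$. Consequently,
$$GD\sqrt k/M\le\mathcal E,\qquad k\le M^2,\qquad DW_k(D)\le2M\mathcal E .$$
Call Select-Routine with $c=0$, $r=D$, $\psi=0$, $m=\lceil M\rceil$, and $\kappa$ as in Proposition 4.1 for $T=1$. Take $q=1/(2BM^2)$. By Proposition 4.2 and (2), with probability at least $1-M^{-2}$ the excess risk is at most
$$\big(20B\Lambda\varepsilon/\kappa+\tfrac32\big)\mathcal E=\widetilde O(\mathcal E).$$
The excess risk never exceeds $2GD$. The failure event thus adds at most $2GD/M^2\le2\mathcal E$ to its expectation. ∎

### Proof of Theorem 4.4

Let $k=\#\{j:\mu_j\Delta>\mathcal A^2\}$. In two cases we take $T=0$ and output $0$.

- If $\mathcal A=G$, use $\mathrm{sl}(0)\le G$.
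- If $k=0$, Lemma C.1 gives $\|\nabla f(0)\|\le\sqrt2\mathcal A$. The quotient defining $\mathrm{sl}(0)$ is at most $\sqrt2\mathcal A+\mu_1\|u\|/2\le2\mathcal A$ when $\|u\|\le\Delta/\mathcal A$, and at most $\mathcal A$ otherwise.

Assume now that $k\ge1$ and $\mathcal A<G$. For each $j\le k$, the third entry of the minimum defining $\mathcal A$ is at most $\mathcal A$. Hence $G\sqrt j\le M\mathcal A$ and $\min\{Gj,\ j\lambda_j\Delta/\mathcal A\}\le M\mathcal A$. It follows that
$$G\sqrt k\le M\mathcal A,\qquad k\le M^2,\qquad W_k(r)\le2M\mathcal A\quad\text{for }r\le\Delta/\mathcal A.\tag{3}$$

Take $\kappa$ from Proposition 4.1, which gives privacy, and set
$$T=\Big\lceil\log_2\frac{\mu_1\Delta}{\mathcal A^2}\Big\rceil,\quad m=\lceil8TM\rceil,\quad q=\frac1{2TBM^2},\quad\beta=\frac{40B\Lambda\varepsilon}\kappa\mathcal A .$$
By (3), $T=\widetilde O(1)$ and $\mathcal A\le\beta=\widetilde O(\mathcal A)$.

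*Step 1: accuracy of each call.* The function $\Phi_t=f+\psi_t$ is $(G+2\beta T)$-Lipschitz, and $r_t\le\Delta/\mathcal A$. By (3), the error in Proposition 4.2 is at most $(\beta/2+\mathcal A/8+\beta/4)r_t\le\beta r_t$. So with probability at least $1-M^{-2}$, for all $t\in[T]$,
$$\Phi_t(x_t)\le\min_{u\in V_k,\ \|u-x_{t-1}\|\le r_t}\Phi_t(u)+\beta r_t.\tag{4}$$
The failure event contributes at most $G^2/M^2\le\mathcal A^2$ to the expectation. Assume (4) from now on.

*Step 2: optimality on all of $V_k$.* Put $r_0=\Delta/\beta$. We claim that
$$\Phi_t(x_t)\le\inf_{V_k}\Phi_t+\beta r_t\qquad(0\le t\le T).$$
For $t=0$ this follows from Assumption 2.3(b). Suppose it holds for $t-1$. Every $u\in V_k$ with $\|u-x_{t-1}\|>r_t=r_{t-1}/2$ satisfies
$$\Phi_t(u)>\Phi_{t-1}(x_{t-1})-\beta r_{t-1}+2\beta r_t=\Phi_t(x_{t-1}).$$
The minimum in (4) is therefore the infimum over $V_k$, which proves the claim.

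Since $\psi_T$ is $2\beta T$-Lipschitz and $\beta r_T\le\mathcal A^2/\mu_1$, we obtain
$$f(x_T)\le f(u)+2\beta T\|u-x_T\|+\mathcal A^2/\mu_1\qquad(u\in V_k).\tag{5}$$
Taking $u=x_{t-1}$ in (4) gives $\Phi_t(x_t)\le\Phi_{t-1}(x_{t-1})+2^{-t}\Delta$. As $\psi_T\ge0$, this implies $f(x_T)-f_*\le2\Delta$. By Lemma C.1 and $\mu_{k+1}\Delta\le\mathcal A^2$,
$$\|(I-\Pi_k)\nabla f(u)\|\le2\mathcal A\qquad\text{whenever }f(u)\le f(x_T).\tag{6}$$

*Step 3: the gradient.* Let $g=\Pi_k\nabla f(x_T)$. At $u=x_T-g/\mu_1$ we have $f(u)\le f(x_T)-\|g\|^2/(2\mu_1)$. Then (5) gives $\|g\|^2\le4\beta T\|g\|+2\mathcal A^2$. Together with (6), this yields
$$\|\nabla f(x_T)\|\le4\beta T+4\mathcal A .$$

*Step 4: the global slope.* Fix $u\in\mathbb R^d$ with $f(u)<f(x_T)$. Put $\rho=\|u-x_T\|$ and $Q=(f(x_T)-f(u))/\rho$.

- If $\rho\le\mathcal A/\mu_1$, smoothness gives $Q\le\|\nabla f(x_T)\|+\mathcal A/2$.
- If $\rho\ge2\Delta/\mathcal A$, then $Q\le\mathcal A$.
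- In the remaining case, both $\|u-\Pi_ku\|$ and $\|\Pi_ku-x_T\|$ are at most $\rho$. By (6),
$$f(\Pi_ku)\le f(u)+2\mathcal A\rho+\mu_{k+1}\rho^2/2\le f(u)+3\mathcal A\rho .$$
Applying (5) at $\Pi_ku$ gives $Q\le2\beta T+4\mathcal A$.

Therefore $\mathrm{sl}(x_T)\le4\beta T+5\mathcal A=\widetilde O(\mathcal A)$. ∎

## D Lower Bounds

We use the replication argument of Bassily et al. (2014). Given $m\le M$ items, form a dataset with $g=\lfloor1/\varepsilon\rfloor$ copies of each item, and fill the other positions with a fixed null record. The items have total weight
$$w=mg/N\in[m/(2M),\,1].$$
By group privacy, the algorithm is $(1,\delta')$-DP in the items, where $\delta'=eg\delta$ and $m\delta'\le1/70$.

If an item is an independent uniform sign, any guess of it satisfies $\Pr(\text{right})\le e\Pr(\text{wrong})+\delta'$. Hence
$$\Pr(\text{wrong})\ge\frac{1-\delta'}{1+e}\ge\frac14.\tag{7}$$

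The next lemma is the standard fingerprinting bound (Bun et al., 2014, 2017). We include its proof for completeness.

**Lemma D.1.** For every $k$, there are an integer $m$ with $\min\{\sqrt k,M\}/400\le m\le M$ and random unit vectors $u_1,\dots,u_m\in\mathbb R^k$ with the following property. Every $(1,\delta')$-DP estimate $\hat u$ of their average $\bar u$, with $m\delta'\le1/70$, satisfies $\mathbb E\|\hat u-\bar u\|^2\ge1/40$.

*Proof.* If $\min\{\sqrt k/20,M\}<20$, take $m=1$ and $u_1=\pm e_1$, and apply (7).

Otherwise let $m=\lfloor\min\{\sqrt k/20,M\}\rfloor\ge20$. Draw $p$ uniformly from $[-1,1]^k$. Given $p$, draw $X_1,\dots,X_m\in\{\pm1\}^k$ with independent entries and mean $p$, and set $u_i=X_i/\sqrt k$. Let $Y$ be the projection of $\sqrt k\,\hat u$ onto $[-1,1]^k$. Define
$$r^2=\mathbb E\|Y-p\|^2/k,\qquad T_i=\langle Y-p,X_i-p\rangle .$$

Differentiating the likelihood in $p_j$ and integrating by parts gives
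$$\mathbb E\Big[(Y_j-p_j)\sum_i(X_{ij}-p_j)\Big]=\mathbb E\big[(1-p_j^2)\,\partial_{p_j}\mathbb E[Y_j\mid p]\big]=2\,\mathbb E[p_jY_j].$$
Adding $\mathbb E(Y_j-p_j)^2$ and summing over $j$, we obtain $\sum_i\mathbb ET_i+kr^2\ge k/3$.

Define $T_i'$ like $T_i$, but compute $Y$ with $X_i$ replaced by a copy that is independent given $p$. Then $\mathbb E(T_i')^2\le kr^2$. Since $|T_i|\le4k$, integrating the DP inequality gives $\mathbb ET_i\le er\sqrt k+4k\delta'$. Thus
$$\tfrac13\le r^2+\tfrac e{20}r+\tfrac4{70},$$
which forces $r>0.4$. Since $\mathbb E\|\bar X-p\|^2\le k/20$, the triangle inequality gives
$$\mathbb E\|\hat u-\bar u\|^2\ge\mathbb E\|Y-\bar X\|^2/k\ge(0.4-20^{-1/2})^2\ge1/40 .\qquad∎$$

In the next two propositions, $k\le d$ and $D,\alpha>0$. An instance is *admissible* if it satisfies Assumptions 2.1 and 2.2, $\|x_*\|\le D$ and $f(0)-f_*\le\alpha D$.

**Proposition D.2 (Linear Parts).** If $\alpha\le\min\{\mu_kD,\ G,\ G\sqrt k/M\}$, some admissible instance with convex losses has
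$$\mathbb E\|\nabla f(x^{\rm out})\|^2=\Omega(\alpha^2),\qquad\mathbb Ef(x^{\rm out})-f_*=\Omega(\alpha D).$$

*Proof.* Following Arora et al. (2023), we use a Huber function. Take the items of Lemma D.1, so that $w\ge\alpha/(800G)$. Set $\theta=\alpha/1600$ and $\nu=\theta/D\le\mu_k$. Let $h$ be the convex function with $\nabla h(x)=\mathrm{clip}_\theta(\nu\Pi_kx)$, and define
$$\ell_u(x)=h(x)-(\theta/w)\langle u,\Pi_kx\rangle ,$$
with $u=0$ for the null record. These losses are convex, $\mu$-smooth and $G$-Lipschitz. The risk is minimized at $D\bar u$, and $f(0)-f_*\le\theta D/2$.

The estimate $\hat u=\nabla h(x^{\rm out})/\theta$ is private, and $\nabla f(x^{\rm out})=\theta(\hat u-\bar u)$. By Lemma D.1, some choice of items has $\mathbb E\|\nabla f(x^{\rm out})\|^2\ge\theta^2/40$. The excess risk bound follows from $f-f_*\ge\|\nabla f\|^2/(2\nu)$. ∎

**Proposition D.3 (Remainders).** If $\alpha\le\min\{\mu_kD,\ G,\ (k/M)\min\{G,\lambda_kD\}\}$, some admissible instance has
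$$\mathbb E\,\mathrm{sl}(x^{\rm out})=\Omega(\alpha),\qquad\mathbb Ef(x^{\rm out})-f_*=\Omega(\alpha D).$$

*Proof.* We place wells on a packing, as in reductions from private selection (Ganesh et al., 2022). Here each item determines one bit of the index of the deepest well. Set
$$m=\min\{k,\lfloor M\rfloor\},\qquad h=\alpha D/1024,\qquad\theta=h/w .$$
We have $w\ge\frac14\min\{1,k/M\}$. Since $\mu_k\le\lambda_k$, we also have $\alpha\le\min\{1,k/M\}\min\{G,\lambda_kD\}$. Therefore
$$h\le\theta\le\min\{GD,\lambda_kD^2\}/256,\qquad h\le\mu_kD^2/1024.\tag{8}$$

By a volume comparison, the ball of radius $D$ in $V_k$ contains $2^k$ points at mutual distance at least $D/2$. Label $2^m$ of them as $v_s$, $s\in\{\pm1\}^m$, and define
$$\phi_s(x)=\big(1-16\|\Pi_kx-v_s\|^2/D^2\big)_+^2 .$$
The sets $\{\phi_s>0\}$ are disjoint, and $\nabla\phi_s$ vanishes on their boundaries. Hence any combination of the $\phi_s$ with coefficients in $[0,1]$ has a gradient that is bounded by $7/D$ and is $(128/D^2)$-Lipschitz.

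Let $\chi(t)=t^2/2$ for $t\le1$ and $\chi(t)=t-1/2$ for $t>1$. Put
$$\omega(x)=h\,\chi\big((\|\Pi_kx\|/D-2)_+\big).$$
Its gradient is bounded by $h/D$ and is $(h/D^2)$-Lipschitz.

Item $i$ is an independent uniform sign $\tau_i$, with loss $\omega-\theta\sum_{s:s_i=\tau_i}\phi_s$. The null record has loss $\omega$. Writing $d_H$ for Hamming distance, the risk is
$$f=\omega-h\sum_s\big(1-d_H(s,\tau)/m\big)\phi_s .$$
It has minimum $-h$ at $v_\tau$, and the instance is admissible by (8).

Given $x$, let $\hat s$ be the label with $\phi_{\hat s}(x)>0$, or a fixed label if there is none. Put $e(x)=d_H(\hat s,\tau)/m$. Then $f(x)-f_*\ge h\,e(x)$.

For the slope, compare $x$ with the minimizer $v_\tau+(I-\Pi_k)x$, and write $\|\Pi_kx\|=tD$. Their distance is at most $(t+1)D$. If $t\le4$, this gives $\mathrm{sl}(x)\ge h\,e(x)/(5D)$. If $t>4$, then $f(x)-f_*=h(t-3/2)$ and the same inequality holds.

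By (7), some choice of $\tau$ has $\mathbb E\,e(x^{\rm out})\ge1/4$. Both claims follow. ∎

### Proof of Theorem 4.5

For part 1, let $k$ attain the maximum defining $\mathcal E$. Apply each proposition with its largest permitted $\alpha$. Since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for nonnegative numbers, one of the two values of $\alpha D$ is at least $\mathcal E/2$.

For parts 2 and 3, fix $k$ with $\mu_k>0$ and put
$$\alpha_1=\min\{\sqrt{\mu_k\Delta},\,G,\,G\sqrt k/M\},\qquad\alpha_2=\min\{\sqrt{\mu_k\Delta},\,G,\,Gk/M,\,\sqrt{k\lambda_k\Delta/M}\}.$$
Proposition D.2 applies with $\alpha=\alpha_1$ and $D=\Delta/\alpha_1$, which proves part 3. Proposition D.3 applies with $\alpha=\alpha_2$ and $D=\Delta/\alpha_2$. At the index attaining $\mathcal A$ we have $\alpha_1+\alpha_2\ge\mathcal A$. Part 2 follows from $\mathrm{sl}\ge\|\nabla f\|$ and Jensen's inequality. ∎

## E Analysis of Algorithm 3

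**Proof of Theorem 5.1.**

*Privacy.* The first release has zCDP parameter $2/(N^2\sigma^2)$. Each of the other $2(R-1)$ releases has parameter at most $2/(RN^2\sigma^2)$. The total is at most $6/(N^2\sigma^2)=\varepsilon^2/(9\log(1/\delta))$.

*Parameters.* If the algorithm returns $0$ in step 1, Lemma C.1 gives $\|\nabla f(0)\|^2\le\min\{G^2,2L\Delta\}\le2U$. Otherwise $L\Delta/(2U)\le R\le L\Delta/U$, and
$$4\gamma^2G^2=(R\sigma^2sG)^2\le(L\Delta Gs\sigma^2)^2/U^2\le U<G^2.\tag{9}$$
In particular, the entries $\gamma_j$ of $\Gamma$ lie in $(0,1)$.

*Clipping is inactive.* On $V_k$, the function $h(u)=\ell_z(H^{-1/2}u)$ satisfies $|\mathrm{Rem}_h(u',u)|\le\|u'-u\|^2/2$. So $h+\|\cdot\|^2/2$ is convex and $2$-smooth, and cocoercivity of its gradient shows that $\nabla h$ is $1$-Lipschitz. Therefore $\|H^{-1/2}(g_z(x)-g_z(y))\|\le\sqrt L\|x-y\|$ on $V_k$.

*Estimation error.* Let $e_t=v_t-\Pi_k\nabla f(x_{t-1})$ and $y_t=\mathbb E\|x_t-x_{t-1}\|^2$. The fresh noises are conditionally independent and centered. Hence $\mathbb Ee_{1,j}^2=\sigma^2G^2$ and
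$$\mathbb Ee_{t,j}^2\le(1-\gamma_j)\mathbb Ee_{t-1,j}^2+R\sigma^2(\gamma_j^2G^2+L\lambda_jy_{t-1}).$$
Unroll this recursion, and use $\sum_j\gamma_j=\gamma s$ and $\sum_j\lambda_j/\gamma_j=Ls/\gamma$. For every $t'\le R$, (9) gives
$$\sum_{t\le t'}\mathbb E\|e_t\|^2\le t'\big(k\sigma^2G^2+R\sigma^2G^2\gamma s\big)+\frac{R\sigma^2L^2s}\gamma\sum_{t<t'}y_t\le\frac32t'U+2L^2\sum_{t<t'}y_t .$$

*Descent.* As in the analysis of DIFF2-GD, smoothness gives
$$f(x_t)\le f(x_{t-1})-\frac{\|\Pi_k\nabla f(x_{t-1})\|^2}{4L}-\frac L2\|x_t-x_{t-1}\|^2+\frac{\|e_t\|^2}{4L}.$$
After taking expectations and summing, the negative step-length terms absorb the terms $y_t$ in the estimation error. Thus
$$\mathbb Ef(x_{t'})-f_*+\frac1{4L}\sum_{t\le t'}\mathbb E\|\Pi_k\nabla f(x_{t-1})\|^2\le\Delta+\frac{3RU}{8L}\le\frac{11}8\Delta .$$
Taking $t'=R$ gives $\mathbb E\|\Pi_k\nabla f(x^{\rm out})\|^2\le11U$. By Lemma C.1, the remaining coordinates contribute at most $\frac{11}4\lambda_{k+1}\Delta\le3U$. ∎

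## F Proofs for Power-Law Curvature

**Proof of Corollary 6.1.** Let $k_*=(L\Delta M^2/G^2)^{1/(a+1)}\in[1,M^2]$. The claimed rate is
$$\alpha^2:=L\Delta k_*^{-a}=G^2k_*/M^2 .$$
The lower bound is part 3 of Theorem 4.5 at $j=\lfloor k_*\rfloor$.

Suppose $a\ge1$. For every $j$, we have $\min\{\sqrt{\mu_j\Delta},G\sqrt j/M\}\le\alpha$. Bounding a minimum by a weighted geometric mean, we also have
$$\min\Big\{\frac{Gj}M,\sqrt{\frac{L\Delta j^{1-a}}M}\Big\}\le\Big(\frac{Gj}M\Big)^{\frac{a-1}{a+1}}\Big(\frac{L\Delta j^{1-a}}M\Big)^{\frac1{a+1}}=\alpha\Big(\frac{\sqrt{L\Delta}}G\Big)^{\frac1{a+1}}\le\alpha .$$
Hence $\mathcal A\le2\alpha$, and Theorem 4.4 applies.

Suppose $a\le2$, and run Algorithm 3 with $k=\min\{d,\lfloor k_*\rfloor\}$. The first two terms of $U$ are $\widetilde O(\alpha^2)$. For the third, $s\le k_*^{1-a/2}(1+\log k_*)$ and
$$L\Delta G\,k_*^{1-a/2}/M^2=\alpha^3\sqrt{L\Delta}/G\le\alpha^3 .$$
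So $U=\widetilde O(\alpha^2)$. The number of rounds is $R\le L\Delta/(\sigma^2G^2)\le M^2$. ∎

**Proof of Corollary 6.2.** By Theorems 4.3–4.5, it suffices to evaluate $\mathcal E$ and $\mathcal A^2$. For $\lambda\equiv\infty$,
$$\mathcal E\asymp\max_j\min\{j^{-a},j/M\}\asymp M^{-\frac a{a+1}},\qquad\mathcal A^2\asymp\max_j\min\{j^{-a},j^2/M^2\}\asymp M^{-\frac{2a}{a+2}}.$$

For $\lambda=\mu$, the linear part of $\mathcal E$ is $\max_j\min\{j^{-a},\sqrt j/M\}\asymp M^{-2a/(2a+1)}$. The remainder part is $\max_jj^{-a}\min\{1,j/M\}\asymp M^{-\min\{a,1\}}$. The larger of these is the stated rate.

The linear part of $\mathcal A^2$ is of order $M^{-2a/(a+1)}$, and for $a\ge1$ it dominates by the previous proof. For $a<1$, the remainder part $\max_j\min\{j^{-a},\,j^2/M^2,\,j^{1-a}/M\}$ is of order $M^{-a}$, attained at $j\asymp M$. ∎

**Proof of Corollary 6.3.** For the lower bound, apply Proposition D.2 with $k=\lfloor M^{2/(2a+1)}\rfloor$ and $\alpha=\sqrt k/M$.

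For the upper bound we may assume $M\ge2$. We use the warm start of Lowy et al. (2024), giving each of two stages the budget $(\varepsilon/2,\delta/2)$. By Theorem 4.3, with probability at least $1-4M^{-2}$ the first stage returns a point with excess risk at most a known $\Delta=\widetilde O(M^{-2a/(2a+1)})$. We may take $\Delta\ge4/M^2$. If $\Delta>1$, use the point $0$ and $\Delta=1$ instead.

Start the algorithm of Corollary 6.1 from this point. The expected squared gradient norm is at most
$$\widetilde O\big(\Delta^{\frac1{a+1}}M^{-\frac{2a}{a+1}}\big)+4M^{-2}=\widetilde O\big(M^{-\frac{4a}{2a+1}}\big).\qquad∎$$
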